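\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{main}{Theorem}
\newtheorem{cormain}[main]{Corollary}
\newtheorem{propmain}[main]{Proposition}
\theoremstyle{definition}
\newtheorem{invisimark}[thm]{}
\numberwithin{equation}{section}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Who can wait the longest to clean up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the search with cleanup problem of Martin and Shankar, $n$ objects are requested independently at random, left in a pile after use, and reshelved when the pile reaches a chosen size. We prove their conjecture that the uniform distribution of requests has the largest optimal pile size. This holds for every $n$ if the shelves are numbered, even with an arbitrary nondecreasing cost for reaching deeper into the pile, and for all sufficiently large $n$ if they are unnumbered. For complete memory and numbered shelves, we also determine the optimal pile size asymptotically for each fixed power law, and show that making a distribution more skewed can greatly increase it.
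\end{abstract}

\maketitle

\section*{Introduction}

Two people each own $n$ books, kept in order on shelves. The first consults all of them equally often, while the second has favorites. Both leave each book on the desk after using it, and both put everything back once $m$ books are out. A small pile saves trips to the shelves, but a large one is slow to search, so each person has a best value of $m$. Which of them should let the pile grow larger?

One can argue either way. The second person finds the wanted book on the desk more often, and so gains more from having a pile. On the other hand, the favorites tend to arrive early, and the later arrivals mostly get in their way.

Martin and Shankar \cite{MS} introduced this problem in four versions, according to whether one remembers what is in the pile and whether each book has a numbered place on the shelves. For equally likely books, complete memory and numbered shelves, they bounded the optimal $m$ by about $4\log_2 n$ and conjectured that it is asymptotic to $3\log_2 n$. They regarded equal probabilities as unrealistic, and suggested power laws as a better description. Their paper closes with the conjecture that would turn an analysis of equal probabilities into advice for everyone: \emph{no distribution has a larger optimal pile size than the uniform one.}

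We prove this, with no error term, for every $n$ in the two models with numbered shelves and for all large $n$ in the other two. It follows from a comparison that does not depend on the particular costs of binary and sequential search. For a broad class of costs, if waiting for one more book does not help the uniform reader, then it does not help anyone.

Section \ref{setup-sec} describes the models and states the results, with earlier work discussed in Section \ref{overview-sec}. In Section \ref{cost-sec} we find a formula for the cost of waiting for one more book and evaluate it for the uniform distribution. Section \ref{comp-sec} proves the comparison, and Section \ref{bound-sec} deduces the conjecture. In Section \ref{skew-sec} we treat power laws, where the answer changes exactly at Zipf's law. Appendix \ref{app} lists the notation.

\section{General Setup}\label{setup-sec}

\subsection{The Statement of the Problem}\hfill

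Let $\mu$ be a probability distribution on $\{1,\dots,n\}$. As in \cite{MS}, all distributions are assumed to give positive mass to each object. We write $u$ for the uniform distribution.

At times $t=1,2,\dots$ objects are requested independently with law $\mu$. The \emph{pile} $\mathcal P_t$ is the set of objects requested up to time $t$. Put
\[ N_t=|\mathcal P_t|,\qquad \ell_m=\min\{t:N_t=m\}. \]
A request is a \emph{hit} if the object is already in the pile, and a \emph{miss} otherwise. When the pile has $j$ objects, a hit costs $s_j$ and a miss costs $c_j$. The latter includes the eventual cost of putting the object back. If $K_t$ is the total cost of the first $t$ requests, then the average total cost of \cite{MS} is
\[ F_\mu(m)=E_\mu\left[\frac{K_{\ell_m}}{\ell_m}\right],\qquad 1\le m\le n. \]
Let $m_\opt(\mu)$ be the smallest $m$ minimizing $F_\mu(m)$.

\medskip\noindent
{\bf Problem.} Given $n$ and the costs, which $\mu$ maximizes $m_\opt(\mu)$?

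\subsection{Models and Cost Functions}\hfill

Let $b(x)=(1+\frac1x)\log_2(x+1)-1$. The average search and cleanup costs of \cite[Section 1.2]{MS}, which we use for every $\mu$, give the following four models.
\[
\begin{array}{c|l|l|l|l}
 &\text{memory}&\text{shelves}&c_j&s_j\\ \hline
\M_1&\text{none}&\text{unnumbered}&b(n-j)+\log_2(n-j)&(j+1)/2+\log_2(n-j+1)\\
\M_2&\text{none}&\text{numbered}&2b(n)&(j+1)/2+\log_2(n+1)\\
\M_3&\text{complete}&\text{unnumbered}&b(n-j)+\log_2(n-j)&(j+1)/2\\
\M_4&\text{complete}&\text{numbered}&2b(n)&(j+1)/2
\end{array}
\]

More generally, call the costs \emph{regular up to $m$} if $c_0\ge c_1\ge\dots\ge c_m$ and there are numbers $\gamma_1\le\gamma_2\le\dots\le\gamma_m$ such that
\[ s_j=\frac{\gamma_1+\dots+\gamma_j}{j},\qquad 1\le j\le m. \]
The first condition says that emptier shelves are no harder to use. In the second, $\gamma_i$ is the cost of finding an object in the $i$-th place one looks, the pile being searched in random order. Thus $\gamma_i=i$ in $\M_3$ and $\M_4$. A fixed charge for starting a cleanup can be added to $c_0$ without affecting regularity.

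\subsection{Overview}\label{overview-sec}\hfill

Our basic result compares consecutive pile sizes.

\begin{main}\label{main1}
Let $1\le m<n$, and suppose the costs are regular up to $m$. If $F_u(m+1)\ge F_u(m)$, then $F_\mu(m+1)\ge F_\mu(m)$ for every $\mu$.
\end{main}

Together with an analysis of $F_u$, this proves the conjecture of \cite[Section 5]{MS}.

\begin{main}\label{main2}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The costs are regular up to $n-1$ and $c_1=\dots=c_{n-1}$. This includes $\M_2$ and $\M_4$ for every $n$.
\item[(b)] The model is $\M_1$ or $\M_3$, and $n$ exceeds an absolute constant.
\end{enumerate}
Let $m^*=m_\opt(u)$. Then $F_\mu(m)\ge F_\mu(m^*)$ for every $\mu$ and every $m\ge m^*$. In particular,
\[ m_\opt(\mu)\le m_\opt(u). \]
\end{main}

Martin and Shankar expected $4\log_2 n$ to bound the growth of $m_\opt$ in all four models and for all distributions. We obtain the sharp bounds.

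\begin{cormain}\label{main3}
As $n\to\infty$,
\[ \max_\mu m_\opt(\mu)=
\begin{cases}
\frac32\log_2 n+O(1)&\text{in }\M_1\text{ and }\M_2,\\
3\log_2 n+O(1)&\text{in }\M_3\text{ and }\M_4.
\end{cases} \]
In $\M_4$ we have $m_\opt(\mu)\le\lceil 3b(n)\rceil$ for every $n$ and every $\mu$.
\end{cormain}

In particular, the constant $4$ suggested for $\M_3$ by the numerics in \cite{MS} should be $3$. The next result shows how far below the maximum the power laws fall. Put
\begin{equation}\label{G-def}
 g(y)=\sum_{i=1}^\infty\frac{1-e^{-y/i}}{i},\qquad
 G(x)=\frac1x\int_0^x\left(\frac4{\ln2}-y\right)g(y)\,dy,\qquad G(0)=0.
\end{equation}

\begin{main}\label{main4}
In $\M_4$, fix $\alpha\ge0$ and let $\mu(i)$ be proportional to $i^{-\alpha}$. As $n\to\infty$:
\begin{enumerate}
\item[(a)] If $\alpha<1$, then $m_\opt(\mu)=3\log_2n+O(1)$.
\item[(b)] If $\alpha=1$, then $m_\opt(\mu)\sim\kappa\log_2n$, where $\kappa/\ln2$ is the unique maximizer of $G$ on $[0,4/\ln2]$. We have $0<\kappa<3$.
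\item[(c)] If $\alpha>1$, then
\[ m_\opt(\mu)\sim\Gamma\left(1-\frac1\alpha\right)
\left(\frac{4(\alpha^2-1)}{\alpha\,\zeta(\alpha)}\log_2n\right)^{1/\alpha}. \]
\end{enumerate}
\end{main}

Numerically, $\kappa\approx2.38$. The conjecture in \cite{MS} was motivated by the idea that more skewed distributions should have smaller optimal piles. If skewness is measured by majorization, this is false.

\begin{propmain}\label{main5}
In $\M_4$, for all large $n$, there are distributions $\mu_n$ and $\mu_n'$ such that $\mu_n'$ majorizes $\mu_n$, but $m_\opt(\mu_n)=o(\log n)$ and $m_\opt(\mu_n')\ge\frac15\log_2n$.
\end{propmain}

The uniform distribution is known to be extremal for several related quantities. It minimizes the waiting time $\ell_m$ in expectation \cite{ABS} and in the stochastic order \cite{ABSS,Z}, and it minimizes the hit rate of a least-recently-used cache (see \cite{Long} for a recent strengthening). Those results compare values, whereas we must compare the locations of minima. A common method is to equalize the probabilities two at a time, but by Proposition \ref{main5}, $m_\opt$ is not monotone under such steps.

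Instead we condition on both the time and the size of the pile. Given $N_t=m$, a theorem of Cohen and Sackrowitz \cite{CS} on tests of homogeneity compares the request counts under $\mu$ with those under $u$. We then show that $\mu$ puts relatively more weight on late times, and that under $u$ the contribution of time $t$ changes sign at most once. This proves Theorem \ref{main1} when $c_m\ge s_m$. For $c_m<s_m$ we also use a theorem of Yu \cite{Yu} on exponential order statistics.

\subsection*{Remarks}\hfill

\begin{invisimark}
The inequality $F_\mu(m)\ge F_\mu(m^*)$ can be averaged over $\mu$. So, under the hypotheses of Theorem \ref{main2}, a reader who has only a prior on $\mu$ also gains nothing from a threshold above $m^*$.
\end{invisimark}

\begin{invisimark}
All our results concern the criterion $E[K_{\ell_m}/\ell_m]$ of \cite{MS}. We do not prove the corresponding comparison for the ratio $E[K_{\ell_m}]/E[\ell_m]$.
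\end{invisimark}

\section{Expectation costs}\label{cost-sec}

In this section and the next, $1\le m<n$.

\subsection{Waiting for one more object}\hfill

Put
\[ I_m=I_m(\mu)=E_\mu\left[\frac1{\ell_m}\right],\qquad \delta_m=c_m-s_m,\qquad B_m=\sum_{j=0}^{m-1}(c_j-c_m). \]
On the event $N_t=m$, let $\tau_j$ be the number of hits, among the first $t$ requests, made while the pile had $j$ objects. Then $\tau_1+\dots+\tau_m=t-m$. On this event define
\begin{align}
D_t&=\sum_{j=1}^m(s_m-s_j)\tau_j=\sum_{i=2}^m(s_i-s_{i-1})(\ell_i-i),\label{D-def}\\
W_t&=(t+1)\,\one\{\text{request $t$ is a hit}\}-(t-m).\nonumber
\end{align}
Since $N_t=m$ exactly when $\ell_m\le t<\ell_{m+1}$, the numbers
\[ \pi_\mu(t)=\frac{P_\mu(N_t=m)}{t(t+1)(I_m-I_{m+1})},\qquad t\ge m, \]
sum to $1$. We write $E_\mu^*[D]=\sum_t\pi_\mu(t)E_\mu[D_t\mid N_t=m]$, and similarly for $W$.

\begin{lemma}\label{diff-lem}
For arbitrary costs, $F_\mu(m+1)-F_\mu(m)=(I_m-I_{m+1})\Lambda_m(\mu)$, where
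\[ \Lambda_m(\mu)=E_\mu^*[D]-\delta_mE_\mu^*[W]-B_m. \]
\end{lemma}

\begin{proof}
Subtracting the same constant from all costs changes neither side, so we may assume $c_m=0$. On the event $N_t=m$ we then have
\[ K_t=B_m-D_t-\delta_m(t-m),\qquad K_{t+1}-K_t=-\delta_m\one\{N_{t+1}=m\}. \]
Telescoping gives
\[ \frac{K_{\ell_{m+1}}}{\ell_{m+1}}-\frac{K_{\ell_m}}{\ell_m}
=\sum_t\one\{N_t=m\}\left(\frac{K_{t+1}-K_t}{t+1}-\frac{K_t}{t(t+1)}\right). \]
After a shift of index, the first terms sum to $-\delta_m\sum_t\frac1t\one\{N_{t-1}=N_t=m\}$. So the right side equals
\[ \sum_t\frac{\one\{N_t=m\}}{t(t+1)}\,(D_t-\delta_mW_t-B_m). \]
The summands are bounded and $E[\ell_{m+1}]<\infty$, so we may take expectations term by term.
\end{proof}

Taking all $c_j=1$ and all $s_j=0$, so that $F_\mu(m)=mI_m$, we find
\begin{equation}\label{W-I}
E_\mu^*[W]=m-\frac{I_{m+1}}{I_m-I_{m+1}}.
\end{equation}

\subsection{The uniform distribution}\hfill

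Define $h_r$ by
\[ H_m(z)=\prod_{j=1}^m\frac1{1-jz}=\sum_{r\ge0}h_rz^r, \]
with $h_r=0$ for $r<0$. These are the Stirling numbers used in \cite[Section 2]{MS}. Being a convolution of geometric sequences, $(h_r)$ is log-concave. There are $\frac{n!}{(n-m)!}\prod_jj^{\tau_j}$ sequences of requests with prescribed $\tau_1,\dots,\tau_m$. Hence
\begin{equation}\label{unif-law}
P_u(N_{m+r}=m)=\frac{n!}{(n-m)!}\frac{h_r}{n^{m+r}},\qquad
P_u(\tau_j\ge k\mid N_{m+r}=m)=\frac{j^kh_{r-k}}{h_r}.
\end{equation}

Let $e(t)=E_u[D_t-\delta_mW_t-B_m\mid N_t=m]$, so that $\Lambda_m(u)=\sum_t\pi_u(t)e(t)$. For $0\le j<m$ set
\[ \gamma_{j,m}=\frac{\gamma_{j+1}+\dots+\gamma_m}{m-j},\qquad
w_{j,m}=\begin{cases}2m&j=0,\\ m-j&j\ge1.\end{cases} \]

\begin{lemma}\label{cross-lem}
Suppose the costs are regular up to $m$. Then
\begin{equation}\label{gf}
\sum_{r\ge0}h_r\,e(m+r)z^r=H_m(z)\left(-B_m+\sum_{j=0}^{m-1}w_{j,m}(\gamma_{j,m}-c_m)\frac z{1-jz}\right).
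\end{equation}
Moreover, if $e(t)>0$, then $e(t+1)>0$.
\end{lemma}

\begin{proof}
By \eqref{unif-law}, the contribution of $D$ to the left side is
\[ H_m(z)\sum_{j=1}^{m-1}(s_m-s_j)\frac{jz}{1-jz}
=H_m(z)\sum_{j=0}^{m-1}w_{j,m}(\gamma_{j,m}-s_m)\frac z{1-jz}. \]
Here we used $j(s_m-s_j)=(m-j)(\gamma_{j,m}-s_m)$ and $\gamma_{0,m}=s_m$. The last request is a hit exactly when $\tau_m\ge1$, so the corresponding series for $W$ is
\begin{align*}
\sum_{r\ge0}\big((m+r+1)mh_{r-1}-rh_r\big)z^r
&=zH_m(z)\left(m(m+2)-\sum_{j=1}^m\frac{j(1-mz)}{1-jz}\right)\\
&=H_m(z)\sum_{j=0}^{m-1}w_{j,m}\frac z{1-jz},
\end{align*}
since $\frac{j(1-mz)}{1-jz}=m-\frac{m-j}{1-jz}$. This proves \eqref{gf}.

The second assertion is an instance of variation diminishing \cite{KarTP}, which we check directly. The bracket in \eqref{gf} has coefficients $\epsilon_0=-B_m\le0$ and
\[ \epsilon_k=\sum_{j=0}^{m-1}w_{j,m}(\gamma_{j,m}-c_m)j^{k-1},\qquad k\ge1, \]
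where $0^0=1$. Suppose $e(m+r)>0$. Then there is a first index $k_0$ with $\epsilon_{k_0}>0$, and $1\le k_0\le r$. There is also a first $j_0$ with $\gamma_{j_0,m}>c_m$. As $\gamma_{j,m}$ is nondecreasing in $j$, we have $(j-j_0)(\gamma_{j,m}-c_m)\ge0$ for all $j$. Thus $\epsilon_{k+1}\ge j_0\epsilon_k$ for $k\ge1$, and so $\epsilon_k\ge0$ for all $k\ge k_0$. By log-concavity, $h_{r+1-k}/h_{r-k}$ is nondecreasing in $k$ for $0\le k\le r$. Therefore
\[ h_{r+1}\,e(m+r+1)\ge\sum_{k=0}^r\epsilon_kh_{r+1-k}
\ge\frac{h_{r+1-k_0}}{h_{r-k_0}}\sum_{k=0}^r\epsilon_kh_{r-k}>0. \qedhere \]
\end{proof}

\subsection{Unimodality}\hfill

Let $\nu_m$ be the probability measure on $(0,1)$ with density proportional to $z^{m-1}(1-z)H_m(z/n)$. Put
\[ \theta_m(j)=\int\frac{z\,d\nu_m(z)}{n-jz},\qquad
\W_m=\sum_{j=0}^{m-1}w_{j,m}\theta_m(j),\qquad
\bar\gamma_m=\sum_{j=0}^{m-1}\frac{w_{j,m}\theta_m(j)}{\W_m}\,\gamma_{j,m}. \]
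From \eqref{unif-law}, \eqref{gf} and $\frac1{t(t+1)}=\int_0^1z^{t-1}(1-z)\,dz$, we get
\begin{equation}\label{Lambda-u}
\Lambda_m(u)=\W_m(\bar\gamma_m-c_m)-B_m,\qquad E_u^*[W]=\W_m.
\end{equation}

Unimodality of $F_u$ was also predicted in \cite[Section 2]{MS}. To prove it we use a standard fact several times: if the ratio of two probability densities is nondecreasing, then the one in the numerator gives at least as large a mean to every nondecreasing function.

\begin{prop}\label{unimodal-prop}
Under hypothesis (a) of Theorem \ref{main2}, $F_u$ is strictly decreasing up to $m_\opt(u)$ and nondecreasing from there on.
\end{prop}

\begin{proof}
Let $m+1<n$. The density $d\nu_{m+1}/d\nu_m$ is proportional to $z/(n-(m+1)z)$, which increases in $z$. Thus $\theta_{m+1}(j)\ge\theta_m(j)$, and so $\W_{m+1}\ge\W_m$.

The ratio $\theta_{m+1}(j)/\theta_m(j)$ is the mean of this same increasing density under the probability measure proportional to $z\,d\nu_m(z)/(n-jz)$. Raising $j$ by one multiplies that measure by an increasing function of $z$, so the ratio is nondecreasing in $j$. The same is true of $w_{j,m+1}/w_{j,m}=1+1/(m-j)$. Hence the weights defining $\bar\gamma_{m+1}$, which have an extra atom at $j=m$, stochastically dominate those defining $\bar\gamma_m$. Since $\gamma_{j,m}$ is nondecreasing in both indices, $\bar\gamma_{m+1}\ge\bar\gamma_m$.

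Finally, $c_m=c_1$ and $B_m=c_0-c_1\ge0$ do not depend on $m$. If $\Lambda_m(u)\ge0$, then \eqref{Lambda-u} gives $\bar\gamma_m\ge c_1$, and therefore $\Lambda_{m+1}(u)\ge\Lambda_m(u)\ge0$. Now apply Lemma \ref{diff-lem}.
\end{proof}

\section{Comparison with the uniform distribution}\label{comp-sec}

\subsection{Request counts}\hfill

Consider vectors $k=(k_1,\dots,k_m)$ of positive integers with sum $t$. A symmetric function of $k$ is \emph{Schur-convex} if it does not decrease when a unit is moved from one entry to another that is at least as large, all entries remaining positive. For $q\in(0,\infty)^m$, let $Q_q$ be the distribution on these vectors proportional to $\prod_iq_i^{k_i}/k_i!$. Given that $\mathcal P_t$ is a particular set of $m$ objects, the numbers of requests for them have law $Q_q$, where $q$ is the restriction of $\mu$ to that set.

The next lemma is the truncated Poisson form of the theorem of Cohen and Sackrowitz \cite{CS}; we include a proof for completeness. It uses Efron's theorem \cite{Ef}: for independent integer-valued variables with log-concave mass functions, the joint law given the sum is stochastically increasing in the sum. Equivalently, the laws for two consecutive sums can be coupled so that one vector comes from the other by adding $1$ to an entry.

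\begin{lemma}\label{CS-lem}
The mean of a Schur-convex function under $Q_q$ is at least its mean under $Q_{(1,\dots,1)}$.
\end{lemma}

\begin{proof}
Let $k$ have law $Q_{(1,\dots,1)}$, and let $\Psi(k)$ be the sum of $\prod_iq_i^{k_i}$ over all $m!$ orderings of $q$. By Muirhead's inequality, $\Psi$ is Schur-convex. The mean of a symmetric $f$ under $Q_q$ is $E[f\Psi]/E[\Psi]$. So it is enough to show that Schur-convex functions of $k$ have nonnegative covariance.

For $a\ge m$, let $v^{(a)}$ be the nonincreasing integer vector with sum $a$ whose entries differ by at most $1$. Then $v^{(a+1)}$ comes from $v^{(a)}$ by raising one entry equal to $\lfloor a/m\rfloor$. Let $A$ be the largest $a$ such that $k\ge v^{(a)}$ in every entry. For $m\le a\le t$, let $R_{m,t,a}$ be the law of $k$, up to order, given $A\ge a$. We claim:
\begin{enumerate}
\item[(i)] the mean of a Schur-convex function under $R_{m,t,a}$ is nonincreasing in $a$;
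\item[(ii)] Schur-convex functions have nonnegative covariance under $R_{m,t,a}$.
\end{enumerate}
The case $a=m$ of (ii) is what we need. We argue by induction on $m$, the case $m=1$ being trivial.

Write $v=\lfloor a/m\rfloor$. Given $A=a$, one specified entry of $k$ equals $v$, and the others have law $R_{m-1,t-v,a-v}$. We first show that, for Schur-convex $f$ and $m\le a<t$,
\begin{equation}\label{A-mono}
E[f\mid A=a]\ge E[f\mid A=a+1].
\end{equation}
If $\lfloor(a+1)/m\rfloor=v$, this is (i) for $m-1$, applied to $f(v,\cdot)$. Otherwise $a+1=m(v+1)$. The specified entries on the two sides of \eqref{A-mono} are then $v$ and $v+1$. On both sides the other entries are independent Poisson variables conditioned to be at least $v+1$, and further conditioned to have sum $t-v$ and $t-v-1$ respectively. By Efron's theorem, we can pass from the right side to the left by moving a unit from a smallest entry to another entry. This does not decrease $f$, which proves \eqref{A-mono}.

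Claim (i) follows at once from \eqref{A-mono}. For (ii), work given $A\ge a$ and write
\[ \mathrm{Cov}(f_1,f_2)=E\big[\mathrm{Cov}(f_1,f_2\mid A)\big]+\mathrm{Cov}\big(E[f_1\mid A],E[f_2\mid A]\big). \]
The first term is nonnegative by (ii) for $m-1$. The second is the covariance of two nonincreasing functions of $A$, so it is nonnegative too.
\end{proof}

Let $\sigma_t$ be the number of objects requested exactly once up to time $t$. Given the request counts, all orderings of the requests are equally likely, so
\begin{equation}\label{hit}
P_\mu(\text{request $t$ is a hit}\mid N_t=m)=1-\tfrac1tE_\mu[\sigma_t\mid N_t=m].
\end{equation}

\begin{lemma}\label{cond-lem}
For $t\ge m$, each of $\sigma_t,\ell_1,\dots,\ell_m$ has a conditional mean given $N_t=m$ that is at least as large under $\mu$ as under $u$. Consequently,
\[ E_\mu[W_t\mid N_t=m]\le E_u[W_t\mid N_t=m], \]
and, if $s_1\le\dots\le s_m$,
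\[ E_\mu[D_t\mid N_t=m]\ge E_u[D_t\mid N_t=m]. \]
\end{lemma}

\begin{proof}
The number of entries of $k$ equal to $1$ is Schur-convex on positive vectors, so Lemma \ref{CS-lem} applies to $\sigma_t$. For $\ell_i$, it suffices to show that $P(\ell_i>r\mid k)$, which does not depend on $\mu$, is Schur-convex in $k$ for each $r$.

Given $k$, the first $r$ requests are a sample without replacement from an urn with $k_j$ balls of color $j$. The event $\ell_i>r$ says that fewer than $i$ colors appear. Fix $k_1+k_2$ and $k_3,\dots,k_m$. The law of the numbers drawn of colors $3,\dots,m$ is then fixed. Condition on these numbers, and suppose $a\ge1$ balls of the first two colors are drawn. The chance that just one of these two colors appears is
\[ \left(\binom{k_1}a+\binom{k_2}a\right)\bigg/\binom{k_1+k_2}a. \]
This does not decrease as $k_1$ and $k_2$ move apart, because $\binom xa$ is convex on the nonnegative integers. The case $a=0$ does not depend on the split. This proves the first assertion, and the others follow from \eqref{hit} and \eqref{D-def}.
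\end{proof}

\subsection{Waiting times}\hfill

\begin{prop}\label{lr-prop}
The ratio $P_\mu(N_t=m)/P_u(N_t=m)$ is nondecreasing in $t\ge m$.
\end{prop}

\begin{proof}
Computing $P_\mu(N_t=N_{t+1}=m)$ in two ways and using \eqref{hit}, we find
\begin{equation}\label{ratio}
\frac{P_\mu(N_{t+1}=m)}{P_\mu(N_t=m)}
=\frac{E_\mu[\mu(\mathcal P_t)\mid N_t=m]}{1-\frac1{t+1}E_\mu[\sigma_{t+1}\mid N_{t+1}=m]}.
\end{equation}
The denominator on the right is positive, and by Lemma \ref{cond-lem} it is largest for $\mu=u$. The numerator is $\sum_i\mu(i)x_i$, where $x_i=P_\mu(i\in\mathcal P_t\mid N_t=m)$ and $\sum_ix_i=m$. If $\mu(i)\ge\mu(j)$, then $x_i\ge x_j$: in a sequence containing $j$ but not $i$, replacing every $j$ by $i$ does not lower its probability. By Chebyshev's sum inequality the numerator is at least $m/n$, its value for $u$. So \eqref{ratio} is smallest for $\mu=u$.
\end{proof}

\subsection{Reciprocal waiting times}\hfill

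\begin{prop}\label{recip-prop}
We have $I_{m+1}(\mu)/I_m(\mu)\le I_{m+1}(u)/I_m(u)$. Equivalently, by \eqref{W-I}, $E_\mu^*[W]\ge E_u^*[W]$.
\end{prop}

\begin{proof}
Let the requests arrive at the points of a Poisson process of rate $1$. The time $T_m$ at which the pile reaches size $m$ is then the $m$-th smallest of $n$ independent exponential variables with rates $\mu(i)$. Given $\ell_m$, it is a gamma variable of shape $\ell_m$. The reciprocal of a gamma variable of shape $\ell+1$ has mean $1/\ell$, so
\[ I_m(\mu)=E[\varphi(T_m)],\qquad\text{where}\quad\varphi(x)=\int_0^\infty\frac{e^{-v}}{x+v}\,dv. \]
The function
\[ y\mapsto\varphi(e^y)=\int_{-\infty}^\infty\frac{\exp(-e^w)}{1+e^{y-w}}\,dw \]
is decreasing. It is also log-concave by Pr\'ekopa's theorem \cite{Pr}, being a marginal of a log-concave function of $(y,w)$.

Let $U_m$ be the analogue of $T_m$ for $u$, and let $\psi_m$ be the increasing function for which $\psi_m(U_m)$ has the law of $T_m$. Yu \cite[Theorem 2]{Yu} proved that an order statistic of independent exponentials with equal rates is smaller in the star order than the same order statistic with arbitrary rates. This means precisely that $\psi_m(x)/x$ is nondecreasing.

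Next we show $\psi_{m+1}\ge\psi_m$, by a classical type of binomial comparison (cf.\ \cite{Ho}). Let $N$ be the pile size at time $\psi_m(x)$ under $\mu$, and $N'$ the pile size at time $x$ under $u$. Then $N$ is a sum of $n$ independent Bernoulli variables, $N'$ is binomial, and $P(N\ge m)=P(N'\ge m)$. By Newton's inequalities, $P(N=j)/P(N'=j)$ is log-concave in $j$. It is at least $1$ for some $j<m$ and for some $j\ge m$, hence also for $j=m$. Thus $P(N\ge m+1)\le P(N'\ge m+1)$, which says that $\psi_m(x)\le\psi_{m+1}(x)$. Since $\psi_1(x)=x$, we also get $\psi_m(x)\ge x$.

So $\ln\psi_m(x)-\ln x$ is nonnegative and nondecreasing. As $\ln\varphi(e^y)$ is concave and decreasing, it follows that $\xi(x)=\varphi(\psi_m(x))/\varphi(x)$ is nonincreasing. The ratio of the densities of $U_{m+1}$ and $U_m$ is proportional to $e^{x/n}-1$, which increases. Therefore
\[ \frac{I_{m+1}(\mu)}{I_{m+1}(u)}
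\le\frac{E[\xi(U_{m+1})\varphi(U_{m+1})]}{E[\varphi(U_{m+1})]}
\le\frac{E[\xi(U_m)\varphi(U_m)]}{E[\varphi(U_m)]}=\frac{I_m(\mu)}{I_m(u)}. \qedhere \]
\end{proof}

\subsection{Comparing the costs}\hfill

\begin{proof}[Proof of Theorem \ref{main1}]
By Lemma \ref{diff-lem}, we must show that $\Lambda_m(u)\ge0$ implies $\Lambda_m(\mu)\ge0$. Regularity gives $s_1\le\dots\le s_m$. By Proposition \ref{lr-prop}, $\rho(t)=\pi_\mu(t)/\pi_u(t)$ is nondecreasing.

Suppose first that $\delta_m\ge0$. Lemma \ref{cond-lem} gives
\[ \Lambda_m(\mu)\ge\sum_t\pi_\mu(t)e(t)=\sum_t\rho(t)\pi_u(t)e(t). \]
If $e$ is never positive, then $\Lambda_m(u)\ge0$ forces it to vanish identically, and we are done. Otherwise, by Lemma \ref{cross-lem}, there is a $t_0$ such that $e(t)>0$ exactly when $t\ge t_0$. Then $\rho(t)e(t)\ge\rho(t_0)e(t)$ for every $t$, so $\Lambda_m(\mu)\ge\rho(t_0)\Lambda_m(u)\ge0$.

Now suppose $\delta_m<0$. By \eqref{unif-law} and the log-concavity of $(h_r)$, the mean $E_u[D_t\mid N_t=m]$ is nondecreasing in $t$. With Lemma \ref{cond-lem} and the monotonicity of $\rho$, this gives
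\[ E_\mu^*[D]\ge\sum_t\pi_\mu(t)E_u[D_t\mid N_t=m]\ge E_u^*[D]. \]
By Proposition \ref{recip-prop}, also $-\delta_mE_\mu^*[W]\ge-\delta_mE_u^*[W]$. Hence $\Lambda_m(\mu)\ge\Lambda_m(u)\ge0$.
\end{proof}

\section{The sharp upper bound}\label{bound-sec}

Part (a) of Theorem \ref{main2} is immediate from Theorem \ref{main1} and Proposition \ref{unimodal-prop}. For part (b) we treat small and large piles separately. Throughout this section, put
\[ L=\log_2(n+1),\qquad M=\lceil20L\rceil,\qquad\beta(m)=\frac23\left(m+\frac2{m+3}\right). \]
Direct summation gives
\begin{equation}\label{beta}
\sum_{j=0}^{m-1}w_{j,m}=\frac{m(m+3)}2,\qquad
\sum_{j=0}^{m-1}w_{j,m}\frac{m+j+1}2=\frac{m(m+3)}2\,\beta(m).
\end{equation}
For unnumbered shelves $c_j=c(n-j)$, where $c(x)=b(x)+\log_2x$ satisfies
\begin{equation}\label{cprime}
0<c'(x)=\frac2{x\ln2}-\frac{\log_2(x+1)}{x^2}<\frac3x,\qquad x\ge1.
\end{equation}

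\begin{lemma}\label{small-lem}
In each of the four models, for large $n$, the costs are regular up to $M$, and there is an $m'<M$ such that $\Lambda_m(u)<0$ for $m<m'$ and $\Lambda_m(u)\ge0$ for $m'\le m\le M$. Moreover, $m'=\frac32(c_0-s_1)+O(1)$.
\end{lemma}

\begin{proof}
All estimates below are uniform over indices at most $M$. From the table of costs,
\[ \gamma_i=i+s_1-1+o(1),\qquad c_m=c_0+o(1). \]
The first of these, with \eqref{cprime}, gives regularity. Since $H_m(z/n)=1+O(m^2/n)$, we have $\theta_m(j)=\frac m{n(m+2)}(1+O(m^2/n))$. So by \eqref{beta},
\[ \W_m=(1+o(1))\frac{m^2(m+3)}{2n(m+2)},\qquad\bar\gamma_m=\beta(m)+s_1-1+o(1). \]
Let $\chi$ be $1$ for unnumbered shelves and $0$ for numbered shelves. By \eqref{cprime},
\[ B_m=\sum_{j=0}^{m-1}(j+1)(c_j-c_{j+1})=(1+o(1))\,\chi\,\frac{m(m+1)}{n\ln2}. \]
Substituting in \eqref{Lambda-u},
\[ \frac{\Lambda_m(u)}{\W_m}=\beta(m)-\frac{2\chi}{\ln2}\left(1+\frac2{m(m+3)}\right)-(c_0-s_1+1)+o(1). \]
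As $\beta(m+1)-\beta(m)\ge\frac35$, this is strictly increasing in $m\le M$ when $n$ is large. It equals $\frac23m-(c_0-s_1)+O(1)$, and $0<c_0-s_1\le2L$ for large $n$. The lemma follows.
\end{proof}

\begin{lemma}\label{large-lem}
In $\M_1$ and $\M_3$, for large $n$, we have $F_\mu(m)\ge F_\mu(M)$ for every $\mu$ and every $m\ge M$.
\end{lemma}

\begin{proof}
In $\M_1$ the sequence $s_j$ increases up to $j=n-2$, and $s_{n-1}=s_{n-3}$. Lower $s_{n-2}$ to this common value. This does not change $F_\mu(M)$ and does not increase any $F_\mu(m)$. So in both models we may assume that $s_j$ is nondecreasing, with $s_j\ge j/2$. In particular $D_t\ge0$.

Let $M\le m<n$. Since $0\le c_j\le2L$, we have $-\delta_m\ge8L$. Also $B_m\le4Lm^2/n$: for $m\le n/2$ this follows from \eqref{cprime}, which gives $B_m\le6m^2/n$, and for $m>n/2$ it follows from $B_m\le2Lm$. Finally, $H_m(z/n)$ increases in $z$, so $\nu_m$ has mean at least $m/(m+2)$. Proposition \ref{recip-prop} and \eqref{beta} then give
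\[ E_\mu^*[W]\ge\W_m\ge\frac{m(m+3)}2\cdot\frac m{n(m+2)}\ge\frac{m^2}{2n}. \]
Hence $\Lambda_m(\mu)\ge8L\frac{m^2}{2n}-B_m\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}(b) and Corollary \ref{main3}]
In $\M_1$ and $\M_3$, Theorem \ref{main1} and the last two lemmas show that $F_\mu(m)\ge F_\mu(m')$ for all $\mu$ and all $m\ge m'$. Since $F_u$ strictly decreases up to $m'$, we have $m'=m^*$. This proves Theorem \ref{main2}(b).

In $\M_2$ and $\M_4$ we have $m'=m^*$ by Proposition \ref{unimodal-prop}. Now $c_0-s_1$ is $\log_2n+O(1)$ with no memory and $2\log_2n+O(1)$ with complete memory. This gives the asymptotics in the corollary.

For the last assertion, note that in $\M_4$ both $\theta_m(j)$ and $\gamma_{j,m}=(m+j+1)/2$ increase in $j$. So \eqref{beta} gives $\bar\gamma_m\ge\beta(m)>\frac23m$. By \eqref{Lambda-u}, $\Lambda_m(u)>0$ whenever $3b(n)\le m<n$. Thus $m^*\le\lceil3b(n)\rceil$.
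\end{proof}

\section{Skewed distributions}\label{skew-sec}

From here on the model is $\M_4$, and we write $b=b(n)=\log_2n+O(1)$. By Corollary \ref{main3}, only $m\le3b+1$ need be considered.

\subsection{Power laws}\hfill

\begin{proof}[Proof of Theorem \ref{main4}(a)]
The largest probability is $\mu(1)=O(n^{\alpha-1})$. In \eqref{ratio}, the numerator on the right is at most $m\mu(1)$. The denominator is at least $2/(m+1)$, since $\sigma_{t+1}\le m-1$ and $t\ge m$. So $P_\mu(N_{t+1}=m)\le\eta P_\mu(N_t=m)$, where $\eta=O(b^2n^{\alpha-1})$.

Consider $E_\mu[D_t-\delta_mW_t\mid N_t=m]$ at $t=m+r$. It vanishes for $r=0$, and it is $O(rb^2)$ in general. For $r=1$ the request counts must be $2,1,\dots,1$, so it does not depend on $\mu$. By \eqref{gf} and \eqref{beta}, its value there is $\frac{m+3}{m+1}(\beta(m)-2b)$. Hence
\[ \frac{\Lambda_m(\mu)}{\pi_\mu(m+1)}=\frac{m+3}{m+1}\big(\beta(m)-2b\big)+O(\eta b^2). \]
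If $m\le3b-1$, then $\beta(m)-2b\le-\frac13$, so this is negative for large $n$. Thus $3b-1<m_\opt(\mu)\le\lceil3b\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main4}(b)]
Write $\mu(i)=1/(i\lambda)$, so that $\lambda\sim\ln n$ and $4b/\lambda\to\omega:=4/\ln2$. By dominated convergence, uniformly for $t\le3b+1$,
\begin{equation}\label{zipf-hit}
P(\text{request $t$ is a hit})=\sum_i\mu(i)\big(1-(1-\mu(i))^{t-1}\big)=\frac{g(t/\lambda)+o(1)}\lambda.
\end{equation}
The saving over immediate cleanup is
\begin{equation}\label{saving}
2b-F_\mu(m)=E\bigg[\frac1{\ell_m}\sum_{\text{hits }t\le\ell_m}(2b-s_{N_{t-1}})\bigg].
\end{equation}

Let $R=\ell_m-m$ be the number of hits up to time $\ell_m$, and $R_0$ the number up to time $m$. Every set of at most $3b+1$ objects has mass at most $\eta=O(\ln\lambda/\lambda)$. So $R$ is dominated by a sum of $m$ independent geometric variables of mean $\eta/(1-\eta)$, and $E[R^2]=O(m\eta+m^2\eta^2)$. After time $m$, exactly $R_0$ more misses are needed. Therefore
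\[ E[R_0]\le\binom m2\sum_i\mu(i)^2=O\left(\frac{m^2}{\lambda^2}\right),\qquad E[R-R_0]\le\frac\eta{1-\eta}E[R_0]. \]
In particular \eqref{saving} is $O(m/\lambda)$.

For $m\ge\sqrt\lambda$, we make three changes in \eqref{saving}. Replacing $1/\ell_m$ by $1/m$ introduces an error $O(\lambda E[R^2]/m^2)$. Dropping the hits after time $m$ introduces an error $O(\lambda E[R-R_0]/m)$. Replacing $s_{N_{t-1}}$ by $t/2$ introduces an error $O(E[R^2]/m)$. All three are $o(1)$, so \eqref{zipf-hit} gives
\begin{equation}\label{zipf-limit}
2b-F_\mu(m)=\tfrac12G(m/\lambda)+o(1).
\end{equation}
For $m<\sqrt\lambda$ both sides are $o(1)$. Thus \eqref{zipf-limit} holds uniformly for $m\le3b+1$.

The function $g$ is increasing and strictly concave, with $g(0)=0$. So $f(y)=(\omega-y)g(y)$ is strictly concave on $[0,\omega]$, as is $G(x)=\int_0^1f(xv)\,dv$. Also $G'(0)>0$. From $g(xv)>vg(x)$ for $0<v<1$ we get $G(x)>(\frac\omega2-\frac x3)g(x)$. At $x=\frac34\omega$ this says $G(x)>f(x)$, that is, $G'(x)<0$. Hence $G$ has a unique maximizer $x_*$ on $[0,\omega]$, and $0<x_*<\frac34\omega=\lim3b/\lambda$. By \eqref{zipf-limit}, $m_\opt(\mu)/\lambda\to x_*$.
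\end{proof}

\begin{proof}[Proof of Theorem \ref{main4}(c)]
Let $m=m(n)\to\infty$ with $m\le3b+1$. We use the law of large numbers for occupancy familiar from Karlin \cite{KarUrn}. For fixed $y>0$ and $t=\lfloor ym^\alpha\rfloor$,
\[ \frac{E[N_t]}m=\frac1m\sum_i\big(1-(1-\mu(i))^t\big)\longrightarrow
\int_0^\infty\big(1-e^{-yx^{-\alpha}/\zeta(\alpha)}\big)\,dx=Cy^{1/\alpha}, \]
where $C=\Gamma(1-1/\alpha)\zeta(\alpha)^{-1/\alpha}$. The events $i\in\mathcal P_t$ are negatively correlated, so $\mathrm{Var}(N_t)\le E[N_t]$. Thus $N_t/m\to Cy^{1/\alpha}$ in probability, and by monotonicity this is uniform for bounded $y$.

It follows that $\ell_m/m^\alpha\to C^{-\alpha}$ in probability, and that the fraction of misses tends to $0$. So the total cost of the hits, divided by $m\ell_m$, tends in probability to $\frac12\int_0^1v^{1/\alpha}\,dv=\frac\alpha{2(\alpha+1)}$. This quantity is bounded, so its mean converges as well.

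The mean of $m^\alpha/\ell_m$ also converges. Indeed, $\ell_m\le\varepsilon m^\alpha$ requires at least $m/2$ of the first $\lfloor\varepsilon m^\alpha\rfloor$ requests to be for objects $i>m/2$, which have total mass $O(m^{1-\alpha})$. A binomial variable of mean $a$ is at least $k$ with probability at most $(ea/k)^k$. So for a small fixed $\varepsilon$ this event has probability at most $2^{-m}$, which gives uniform integrability. We conclude that
\begin{equation}\label{power-F}
F_\mu(m)=(1+o(1))\left(2bC^\alpha m^{1-\alpha}+\frac{\alpha m}{2(\alpha+1)}\right).
\end{equation}

At $m=xb^{1/\alpha}$, the bracket is $b^{1/\alpha}$ times a fixed function of $x$. That function tends to infinity at $0$ and $\infty$, and has its unique minimum at $x^\alpha=4C^\alpha(\alpha^2-1)/\alpha$. In particular $\min F_\mu=O(b^{1/\alpha})$. For bounded $m$, on the other hand, $F_\mu(m)\ge2b\,\mu(1)\cdots\mu(m)$, which has order $b$. So $m_\opt(\mu)\to\infty$, and \eqref{power-F} applies to it and gives the result.
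\end{proof}

\subsection{More skew can mean a larger pile}\hfill

\begin{proof}[Proof of Proposition \ref{main5}]
Both distributions give mass $\frac12$ to the first object. Under $\mu_n$, the other objects are equally likely. Under $\mu_n'$, the next $k=\lfloor b/2\rfloor$ objects share mass $\frac12-\frac1{2n}$ equally, and the rest share mass $\frac1{2n}$ equally. The last $n-1$ entries of $\mu_n'$ majorize those of $\mu_n$, so $\mu_n'$ majorizes $\mu_n$.

Consider $\mu_n$, and let $m\to\infty$ with $m\le3b+1$. With probability tending to $1$, only the first object is repeated in the first $3m$ requests. By the law of large numbers, $N_t=t/2+o(m)$ uniformly in this range and $\ell_m/m\to2$, in probability. Hence
\[ F_{\mu_n}(m)=(1+o(1))\left(b+\frac m8\right). \]
Comparison with $m=\lfloor\sqrt b\rfloor$ shows that $m_\opt(\mu_n)=o(b)$.

Now consider $\mu_n'$. For large $n$, any set of at most $k/2$ objects has mass at most $\frac34$. So if $m\le k/2$, then $E[\ell_m]\le4m$, and Jensen's inequality gives $F_{\mu_n'}(m)\ge2bm/E[\ell_m]\ge b/2$. A pile of $k+2$ objects, however, requires a request from a set of mass $\frac1{2n}$. Thus $E[(k+2)/\ell_{k+2}]\to0$, and
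\[ F_{\mu_n'}(k+2)\le o(b)+\frac{k+2}2=\frac b4+o(b). \]
Therefore $m_\opt(\mu_n')>k/2\ge\frac15\log_2n$ for large $n$.
\end{proof}

\appendix
\section{Notation guide}\label{app}

\subsubsection*{Section \ref{setup-sec}}\hfill

\begin{tabular}{ll}
$\mu$, $u$ & a request distribution, and the uniform one\\
$\mathcal P_t$, $N_t$ & the pile at time $t$, and its size\\
$\ell_m$ & the time at which the pile reaches size $m$\\
$c_j$, $s_j$ & the costs of a miss and a hit with $j$ objects out\\
$\gamma_i$ & the cost of finding an object in the $i$-th place searched\\
$F_\mu(m)$, $m_\opt(\mu)$ & the average total cost, and its smallest minimizer
\end{tabular}

\subsubsection*{Sections \ref{cost-sec} and \ref{comp-sec}}\hfill

\begin{tabular}{ll}
$I_m$ & the mean of $1/\ell_m$\\
$\delta_m$, $B_m$ & $c_m-s_m$ and $\sum_{j<m}(c_j-c_m)$\\
$D_t$, $W_t$ & the statistics defined at \eqref{D-def}\\
$\pi_\mu$, $E_\mu^*$ & weights on the times with $N_t=m$, and the resulting mean\\
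$\Lambda_m(\mu)$ & a positive multiple of $F_\mu(m+1)-F_\mu(m)$\\
$e(t)$ & the mean of $D_t-\delta_mW_t-B_m$ under $u$, given $N_t=m$\\
$\W_m$, $\bar\gamma_m$ & $E_u^*[W]$, and a weighted mean of the $\gamma_{j,m}$\\
$\sigma_t$ & the number of objects requested exactly once by time $t$
\end{tabular}

\end{document}
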